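# Likelihood-based inferential models can be inconsistent: the range of the possibilistic Bernstein–von Mises theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The possibilistic Bernstein–von Mises theorem of Martin and Williams approximates the contour of the likelihood-based inferential model (IM) by a Gaussian contour on a compact set. But an IM's inferences are suprema over entire hypotheses, so how large can that set be? We show that the theorem's conditions (regularity, a Lipschitz log-density, and a pointwise consistent maximum likelihood estimator) do not even make the IM consistent. In the zero-inflated negative binomial model, the possibility of the complement of any compact neighborhood of the truth converges to exactly $1/e$. In two-component negative binomial mixtures, the extension-based contour for the probability of a zero converges to 1 at every value in $(0,1)$. In full exponential families with a bounded sufficient statistic, the approximation extends to natural parameters of norm $c\log n$ for small $c$, and each faster order of growth fails in some two-parameter family. In a constructed one-parameter model it fails on a fixed compact set, so the theorem as stated needs a further hypothesis. Normalizing by an integrated likelihood repairs all these examples. More generally, in regular, locally Lipschitz models, a valid IM with a globally Gaussian limit exists if and only if Le Cam's testing condition holds.

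## 1 Introduction

Diaconis and Freedman (1986) taught statisticians that a principled method of uncertainty quantification can fail to learn the truth, even when the truth is easy to estimate. Their examples are infinite-dimensional. In regular finite-dimensional models, Bayesians are protected by Le Cam's form of the Bernstein–von Mises theorem. If the truth can be tested against the complement of each of its neighborhoods, then the posterior under a positive continuous prior density is asymptotically Gaussian in total variation (van der Vaart, 1998, Theorem 10.1). This is a statement about the entire parameter space.

Inferential models (IMs; Martin and Liu, 2013) replace the posterior by an imprecise probability that is exactly calibrated. For the likelihood-based IM of Martin (2015), Martin and Williams (2025) gave a possibilistic Bernstein–von Mises theorem, which is now the large-sample benchmark for the subject (Martin, 2025; Raner, 2026a,b). Their theorem asserts a Gaussian approximation on compact sets, and they infer from it that the IM is consistent. They also conjecture that a version based on an integrated likelihood has the same limit without assumptions on the maximum likelihood estimator. Compactness matters here because a possibility measure maximizes where a posterior integrates: one remote parameter value can keep a false hypothesis plausible.

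This paper determines how far the approximation reaches. In the zero-inflated negative binomial model, a standard model for counts, the possibility outside any compact neighborhood of the truth converges to $1/e$ rather than 0 (Theorem 1). In exponential families with bounded statistics, $\log n$ is the sharp order of the radius on which the approximation can be guaranteed (Theorem 2). With only pointwise consistency of the maximum likelihood estimator, the approximation can fail on a compact set (Theorem 3). On the positive side, we prove the conjecture about integrated likelihoods under Le Cam's testing condition. For regular, locally Lipschitz models, that condition is necessary and sufficient for some valid IM to have a global Gaussian limit (Theorem 4). Section 4 treats nuisance parameters and gives a mixture model in which extension-based inference on a simple proportion is asymptotically vacuous.

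The constructions borrow the device of a density spike placed on an observation from the classical examples of inconsistent maximum likelihood estimation (Kiefer and Wolfowitz, 1956; Le Cam, 1990). In our examples, however, the likelihood is bounded and its maximizer is consistent and efficient. The spikes act only on the hypothetical samples used for calibration. The effect also differs from the unbounded confidence sets of Gleser and Hwang (1987), which afflict every valid procedure. We know of no earlier example in which the likelihood-based IM is inconsistent under the conditions of Martin and Williams.

## 2 Background

### 2.1 Possibility theory

A contour is a function $\pi:\mathbb T\to[0,1]$ with supremum 1. It defines the possibility measure $\overline\Pi(H)=\sup_H\pi$. The Gaussian contour on $\mathbb R^D$ is
$$\gamma_{\mu,\Sigma}(\theta)=1-F_D\{(\theta-\mu)^\top\Sigma^{-1}(\theta-\mu)\},$$
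where $F_D$ is the $\mathsf{ChiSq}(D)$ distribution function.

### 2.2 Inferential models

Let $X^n$ be an iid sample from $\mathsf P_\Theta$, where $\Theta$ lies in an open set $\mathbb T\subseteq\mathbb R^D$. Write $p_\theta$ for the density, $\ell_\theta=\log p_\theta$, and $L_{x^n}$ for the likelihood. Put
$$R(x^n,\theta)=\frac{L_{x^n}(\theta)}{\sup_\vartheta L_{x^n}(\vartheta)},\qquad \Lambda(x^n,\theta)=-\log R(x^n,\theta).$$
The likelihood-based IM has contour
$$\pi_{x^n}(\theta)=\mathsf P_\theta\{R(Y^n,\theta)\le R(x^n,\theta)\},\tag{1}$$
where $Y^n$ is a hypothetical sample from $\mathsf P_\theta$. It is *valid*, meaning that $\mathsf P_\theta\{\pi_{X^n}(\theta)\le\alpha\}\le\alpha$ for all $\theta$ and $\alpha$. Its cut $\{\theta:\pi_{x^n}(\theta)>\alpha\}$ is therefore a $100(1-\alpha)\%$ confidence set.

The alternative suggested in Remark 2 of Martin and Williams (2025) uses a probability distribution $W$ on $\mathbb T$:
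$$R^W(x^n,\theta)=\frac{L_{x^n}(\theta)}{\int L_{x^n}\,dW},\qquad \pi^W_{x^n}(\theta)=\mathsf P_\theta\{R^W(Y^n,\theta)\le R^W(x^n,\theta)\}.\tag{2}$$
This is also valid. Its supremum may be below 1, but dividing by the supremum preserves validity and the Gaussian limits below, so we leave that step implicit.

An IM is *consistent* at $\Theta$ if $\overline\Pi_{X^n}(H^c)\to0$ in $\mathsf P_\Theta$-probability for every neighborhood $H$ of $\Theta$. Suprema over $\theta$ are assumed measurable, which is automatic in our counterexamples.

## 3 The range of the possibilistic Bernstein–von Mises theorem

### 3.1 Preview

Write
$$f_{r,q}(y)=\frac{\Gamma(y+r)}{\Gamma(r)\,y!}(1-q)^rq^y,\qquad y=0,1,\ldots,$$
for the negative binomial mass function. The *zero-inflated negative binomial model* is
$$p_\theta(y)=(1-w)1(y=0)+w f_{r,q}(y),\qquad \theta=(w,r,q)\in(0,1)\times(0,\infty)\times(0,1).\tag{3}$$

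Take $q=1-e^{-s}$ and $r$ proportional to $1/s$, with $s$ large. The positive counts are then spread over about $s$ orders of magnitude. Any fixed data set is fitted poorly, but its relative likelihood is still at least of order $s^{-n}$.

Now suppose that a hypothetical sample from this distribution has exactly one positive count. That count is enormous, and another member of the model, with a nearly Poisson positive part, fits it far better. The hypothetical sample's relative likelihood is smaller than every power of $s$, so (1) regards it as more extreme than the real data. If positive counts have probability $1/n$, such samples occur with probability about $1/e$.

### 3.2 Regularity conditions

We use the following conditions.

- **C1.** The map $\theta\mapsto p_\theta^{1/2}$ is continuously differentiable in quadratic mean, and the Fisher information $I_\theta$ is non-singular.
- **C2.** Each point of $\mathbb T$ has a neighborhood on which $|\ell_\theta(x)-\ell_\vartheta(x)|\le m(x)\|\theta-\vartheta\|$, with $m$ square-integrable under every member of the model. Condition **C2\*** asks for this on all of $\mathbb T$ with a single $m$.
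- **C3.** Under each $\Theta$, the maximum likelihood estimator exists with probability tending to 1 and is consistent.

Martin and Williams assume C1, C2\* and C3. The global nature of C2\* offers little protection.

**Lemma 1.** *Suppose that $\mathbb T=\mathbb R^D$, that $\ell_\theta(x)$ is continuously differentiable in $\theta$, and that $\|\dot\ell_\theta(x)\|\le c(\theta)m(x)$, with $c$ continuous and $m$ as in C2. Then C2\* holds after a smooth reparametrization, which can be the identity on any given bounded set.*

*Proof.* Choose a constant $C$ and a smooth non-decreasing $b\ge1$ such that $b(\|\theta\|^2)=1$ on the given set and $c(\theta)\le Cb(\|\theta\|^2)$ everywhere. The map $\theta\mapsto b(\|\theta\|^2)\theta$ is a diffeomorphism of $\mathbb R^D$. Its Jacobian is symmetric, with eigenvalues at least $b(\|\theta\|^2)$. So the new score is bounded by $Cm$. ∎

Reparametrization does not change the possibility of any hypothesis. The positive results use two further conditions at $\Theta$, each required for every neighborhood $H$ of $\Theta$.

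- **C4** (Le Cam's testing condition). There are tests of $\Theta$ against $H^c$ whose size and maximal Type II error tend to 0.
- **C5.** $n^{D/2}\sup_{\theta\notin H}L_{X^n}(\theta)/L_{X^n}(\Theta)\to0$ in $\mathsf P_\Theta$-probability.

Condition C5 implies C4: accept when the supremum is at most $n^{-D/2}$, an event with probability at most $n^{-D/2}$ under each $\theta\notin H$. Given C2, it also implies C3 at $\Theta$.

### 3.3 Main results

Let $\Delta=n^{-1/2}I_\Theta^{-1}\sum_i\dot\ell_\Theta(X_i)$, and let $\gamma_{X^n}$ be the Gaussian contour with mean $\Theta+n^{-1/2}\Delta$ and covariance $(nI_\Theta)^{-1}$. A contour *has the Gaussian limit on* $\mathcal K_n\subseteq\mathbb T$ if
$$\sup_{\theta\in\mathcal K_n}|\pi_{X^n}(\theta)-\gamma_{X^n}(\theta)|\to0\quad\text{in $\mathsf P_\Theta$-probability}.\tag{4}$$
Theorem 1 of Martin and Williams asserts (4) on each fixed compact set, and their Corollary 1 asserts consistency. Our first result shows that the mechanism in the preview is exactly what survives in the limit. All the theorems are proved in Appendix A.

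**Theorem 1.** *Model (3) satisfies C1–C3 and, after a smooth reparametrization, C2\*. Let $\rho_\theta=1-p_\theta(0)$.*

*(a) For each $\rho\in(0,1)$ there is a continuous path $\theta_s$, with $\rho_{\theta_s}=\rho$ and with mean tending to infinity, such that for every $n$ and every data set $x^n$,*
$$\liminf_{s\to\infty}\pi_{x^n}(\theta_s)\ge n\rho(1-\rho)^{n-1}.$$

*(b) There is an absolute constant $C$ such that, for every $\Theta$ and every neighborhood $H$ of $\Theta$, with $\mathsf P_\Theta$-probability tending to 1,*
$$\pi_{X^n}(\theta)\le n\rho_\theta(1-\rho_\theta)^{n-1}+C/n\quad\text{for all }\theta\notin H.$$

*Consequently, $\overline\Pi_{X^n}(H^c)\to1/e$ in $\mathsf P_\Theta$-probability for every compact neighborhood $H$ of $\Theta$.*

One might hope that a concave log-likelihood rules out such behavior. It does so in one dimension, but not in two.

**Theorem 2.** *Let $p_\theta(x)\propto h(x)\exp\{\theta^\top S(x)\}$ be a minimal, full exponential family with open natural parameter space $\mathbb T$.*

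*(a) If $D=1$, then (4) holds on all of $\mathbb T$.*

*(b) If the range of $S$ has finite diameter $d$ and $0<c<1/d$, then (4) holds on $\{\|\theta\|\le c\log n\}$.*

*(c) For every sequence with $r_n/\log n\to\infty$, there is such a family, with $S(x)=(x,x^2)$ on a countable subset of $(0,1)$, in which*
$$\sup_{\|\theta\|\le r_n}|\pi_{X^n}(\theta)-\gamma_{X^n}(\theta)|\to1$$
*in probability under every $\Theta$. In this family, $\limsup_{\|\theta\|\to\infty}\pi_{x^n}(\theta)=1$ for every $n$ and every $x^n$.*

The family in (c) satisfies C2\* with a constant $m$, and yet every confidence set it produces, at every level in $(0,1)$, is unbounded. Outside exponential families, the spuriously plausible values need not escape to infinity.

**Theorem 3.** *(a) Let $F\subset\mathbb R$ be non-empty, compact and nowhere dense. There is a model on a countable sample space, with $\mathbb T=\mathbb R$ and satisfying C1, C2\* and C3, in which the following hold in probability under every $\Theta$:*

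- *$\overline\Pi_{X^n}(H)\to1$ for every open $H$ that meets $F$;*
- *$\sup_{\mathcal K}|\pi_{X^n}-\gamma_{X^n}|\to1$ for every compact neighborhood $\mathcal K$ of $F$.*

*(b) The restriction to nowhere dense sets is necessary. Under C1–C3, for every $\Theta$ and $\alpha>0$, each non-empty open subset of $\mathbb T$ contains a ball $H$ with $\mathsf P_\Theta\{\overline\Pi_{X^n}(H)\le\alpha\}\to1$.*

The last result of this section says what validity does allow.

**Theorem 4.** *Assume C1 and C2, and let $W$ have a positive continuous density.*

*(a) If C4 holds at $\Theta$, then $\pi^W$ has the Gaussian limit on every compact set.*

*(b) If C5 holds at $\Theta$, then $\pi^W$ has the Gaussian limit on all of $\mathbb T$. This covers every $\Theta$ in the models of Theorems 1, 2 and 3(a).*

*(c) The following are equivalent:*

1. *C4 holds at every $\Theta$.*
2. *Some valid IM is consistent at every $\Theta$.*
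3. *Some valid IM has the Gaussian limit on all of $\mathbb T$ at every $\Theta$.*

### 3.4 Take-home message

The local conclusion of Martin and Williams stands. Under C1–C3, (4) holds on balls of radius $O(n^{-1/2})$ about $\Theta$; see Lemma 3. Their broader message, that validity is compatible with efficiency, even holds globally under the conditions of Theorem 4(c). But the construction (1) need not deliver it. Its value at $\theta$ depends on how well maximum likelihood behaves when $\theta$ is true, and good behavior at each fixed $\theta$ does not control a supremum over $\theta$.

### 3.5 Implications for uncertainty quantification

Theorem 1 gives a transition at confidence level $1-1/e\approx63.2\%$.

**Corollary 1.** *In model (3):*

*(a) If $\alpha>1/e$, then the $\alpha$-cut lies in any given neighborhood of $\Theta$ with probability tending to 1.*

*(b) If $\alpha\le1/e$ and $n\ge2$, then for every data set the $\alpha$-cut contains distributions with every sufficiently large mean.*

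*(c) For $g(\theta)=p_\theta(0)$, the Choquet integral satisfies*
$$\int_0^1\overline\Pi_{X^n}(g\ge t)\,dt\to g(\Theta)+\frac{1-g(\Theta)}{e}\quad\text{in probability}.$$

Parts (a) and (b) follow because $n\rho(1-\rho)^{n-1}$ has maximum $(1-1/n)^{n-1}$, which decreases strictly to $1/e$. In (c), the integrand tends to 1 for $t<g(\Theta)$, by C3, and to $1/e$ for $g(\Theta)<t<1$, by Theorem 1. So Corollary 2 of Martin and Williams fails too, even for a bounded continuous function.

### 3.6 Technical remarks

*Remark 1 (The two gaps).* The proof of Lemma 1 in Martin and Williams (2025) passes from pointwise to locally uniform convergence of the null distribution of $R$. Theorem 3(a) shows that pointwise consistency does not justify this step. Their Corollary 1 additionally takes a supremum over a non-compact set. Theorem 2 shows that this can fail even when (4) holds on every compact set.

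*Remark 2 (Finite-sample efficiency).* Martin and Williams further conjecture that (2) tends to be less efficient than (1) in finite samples. There can be no general ordering of that kind. In model (3), the 95% upper confidence limit for the mean is always infinite under (1), and is consistent under (2). It is also classical that, apart from ties, the cuts of (2) minimize expected volume averaged over $W$ (Pratt, 1961); see also Raner (2026b, Sec. 7).

*Remark 3 (What a computation would show).* The offending values in Theorem 1 are extremely remote, and an ordinary grid will miss them. A computed contour can thus look Gaussian while the possibility measure defined by (1) is inconsistent. Validity of (1) is not affected.

## 4 Cases involving nuisance parameters

### 4.1 Setup

For a feature $\phi=g(\theta)$, the extension principle gives the marginal contour
$$\pi^{\rm EX}_{x^n}(\phi)=\sup\{\pi_{x^n}(\theta):g(\theta)=\phi\}.$$
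Martin and Williams (2025, Theorem 3) study this contour with the nuisance parameter confined to a compact set. To see what can happen without that restriction, consider the two-component mixture
$$p_\theta=wf_{r_1,q_1}+(1-w)f_{r_2,q_2},\qquad 0<w<1,\quad r_1,r_2>0,\quad 0<q_1<q_2<1.\tag{5}$$
Such mixtures are common in health economics (e.g., Deb and Trivedi, 1997). Let $\phi=p_\theta(0)$, which the proportion of zeros estimates at the usual rate.

### 4.2 Marginal inconsistency

**Theorem 5.** *Model (5) satisfies C1–C5 and, after a smooth reparametrization, C2\*. For every $n$ and every data set,*
$$\pi^{\rm EX}_{x^n}(\phi)\ge1-\phi^n,\qquad 0<\phi<1,$$
*and $\overline\Pi_{x^n}(\mathcal K^c)=1$ for every compact $\mathcal K\subset\mathbb T$.*

So every value of the proportion becomes fully possible as data accumulate. By contrast, Theorem 4(b) shows that the extension of $\pi^W$ merges uniformly with the extension of $\gamma_{X^n}$, with no restriction on the nuisance parameter.

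## 5 Conclusion

Calibrating the relative likelihood gives exact validity and, under the usual conditions, local efficiency. It does not guarantee consistency, even in familiar count models. In regular, locally Lipschitz models, the only obstacle to a valid and globally Gaussian IM is the absence of uniformly consistent tests.

We have not determined the best constant in Theorem 2(b). It would also be useful to have checkable conditions for consistency of (1) itself in common regression models.

## A Technical details

Throughout, $c$ and $C$ are positive constants that may change from line to line, $\widehat{\mathsf P}_n$ is the empirical distribution, and $K$ is Kullback–Leibler divergence. We write $L=L_{X^n}$, $\theta_n^z=\Theta+n^{-1/2}z$ and $\|z\|_I^2=z^\top I_\Theta z$.

To verify C1 we use Proposition 2.1.1 of Bickel et al. (1998). It suffices that $p_\theta(x)$ be continuously differentiable in $\theta$, with finite, continuous and non-singular information.

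### A.1 Preliminary lemmas

The first lemma collects standard facts.

**Lemma 2.** *Assume C1, C2, and $\mathsf P_\theta\ne\mathsf P_\Theta$ for $\theta\ne\Theta$. Under $\mathsf P_\Theta$:*

*(a) Uniformly over bounded $z$, $\;2\log\{L(\theta_n^z)/L(\Theta)\}=\|\Delta\|_I^2-\|z-\Delta\|_I^2+o_P(1)$.*

*(b) For compact $\mathcal K\not\ni\Theta$, $\;\sup_{\mathcal K}L/L(\Theta)\le e^{-cn}$ with probability tending to 1.*

*(c) If $B\subset\mathbb T$ is a closed ball about $\Theta$ and $M_n\to\infty$, then the supremum of $L/L(\Theta)$ over $\{\theta\in B:n^{1/2}\|\theta-\Theta\|\ge M_n\}$ is $o_P(1)$.*

*(d) Under C3, $\;2\Lambda(X^n,\Theta)=\|\Delta\|_I^2+o_P(1)$.*

*Proof.* References are to van der Vaart (1998). Part (a) is the uniform expansion in the proof of Theorem 7.12. For (b), cover $\mathcal K$ by finitely many small balls, apply the law of large numbers at their centers, and use C2.

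By Corollary 5.53 and the expansion of $\mathsf P_\Theta\ell_\theta$ in the proof of Theorem 5.39, any consistent $\tilde\theta_n$ with $\log L(\tilde\theta_n)\ge\log L(\Theta)-O_P(1)$ is root-$n$ consistent. Fix $\delta>0$. Let $\tilde\theta_n$ be the maximizer over the set in (c) if its likelihood ratio exceeds $\delta$, and $\Theta$ otherwise. This is consistent by (b), and (c) follows.

Finally, Theorem 5.39 gives $n^{1/2}(\hat\theta-\Theta)=\Delta+o_P(1)$, so (a) implies (d). ∎

**Lemma 3.** *In the setting of Lemma 2, let $\Lambda_n(x^n,\theta)=\log\{N_n(x^n)/L_{x^n}(\theta)\}$ for some normalizer $N_n$, and suppose that $2\Lambda_n(X^n,\Theta)=\|\Delta\|_I^2+o_P(1)$. Then the contour*
$$\mathsf P_\theta\{\Lambda_n(Y^n,\theta)\ge\Lambda_n(x^n,\theta)\}$$
*has the Gaussian limit on balls of radius $O(n^{-1/2})$ about $\Theta$. It also has the Gaussian limit on $\mathcal K_n$ if*

*(i) $\lim_{t\to\infty}\limsup_n\sup_{\theta\in\mathcal K_n}\mathsf P_\theta\{\Lambda_n(Y^n,\theta)\ge t\}=0$, and*

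*(ii) $\sup_{\mathcal K_n\setminus H}L/L(\Theta)=o_P(1)$ for every neighborhood $H$ of $\Theta$.*

*Proof.* By Lemma 2(a), $2\Lambda_n(X^n,\theta_n^z)=\|z-\Delta\|_I^2+o_P(1)$, uniformly over bounded $z$. If $z_n\to z$, then contiguity and Le Cam's third lemma show that $2\Lambda_n(Y^n,\theta_n^{z_n})$ converges in distribution to $\mathsf{ChiSq}(D)$ under $\theta_n^{z_n}$. Hence the null distribution functions converge to $F_D$, uniformly in their argument and over bounded $z$. This proves the first claim.

That claim then also holds for radius $M_nn^{-1/2}$, for some $M_n\to\infty$. On the rest of $\mathcal K_n$, $\gamma_{X^n}$ tends uniformly to 0. By (ii) and Lemma 2(c), $\Lambda_n(X^n,\cdot)$ tends uniformly to infinity there. So the contour tends uniformly to 0 there, by (i). ∎

**Lemma 4.** *Models (3) and (5) satisfy C1–C5, and C2\* after reparametrization. For each neighborhood $H$ of $\Theta$, $\sup_{H^c}L/L(\Theta)\le e^{-cn}$ with probability tending to 1.*

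*Proof.* Both parameter spaces are diffeomorphic to Euclidean space, and differentiation gives $\|\dot\ell_\theta(y)\|\le c(\theta)(1+y)$ with $c$ continuous. The mass functions decay geometrically, locally uniformly in $\theta$. So C2 holds, Lemma 1 applies, and $I_\theta$ is continuous.

If $I_\theta$ were singular, the parameter derivatives of the probability generating function would be linearly dependent. Take the component with the largest $q$, and let the argument $t$ increase to $1/q$. The derivatives with respect to $q$, $r$ and $w$ grow like
$$(1-qt)^{-r-1},\qquad (1-qt)^{-r}|\log(1-qt)|,\qquad (1-qt)^{-r},$$
while any others stay bounded. So these three coefficients vanish. In (5), continue the remaining identity analytically and repeat at $1/q_1$. This proves C1.

Next we show that $\mathsf P_{\theta_k}\to\mathsf P_\Theta$ in total variation implies $\theta_k\to\Theta$. Pass to a subsequence along which the weights converge and the components converge pointwise. A component with positive limiting weight is tight. It satisfies
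$$(y+1)f(y+1)=(qy+qr)f(y),$$
so tightness bounds $qr$. Passing to the limit in this recursion shows that the limit is either Poisson, possibly degenerate at 0, or negative binomial with convergent parameters. The functions $(1-qt)^{-r}$, for distinct $(r,q)$, are linearly independent modulo entire functions, again by their growth at the nearest singularity. So the limiting negative binomial components and their weights are those of $\Theta$.

Finally,
$$n^{-1}\log\{L(\Theta)/L(\theta)\}=K(\widehat{\mathsf P}_n,\mathsf P_\theta)-K(\widehat{\mathsf P}_n,\mathsf P_\Theta).\tag{6}$$
The last divergence is $-\widehat{\mathsf P}_n\ell_\Theta$ minus the entropy of $\widehat{\mathsf P}_n$. Since $\mathsf P_\Theta$ has finite entropy, it tends to 0 by the law of large numbers and Fatou's lemma (cf. Rao, 1958). By Pinsker's inequality and the preceding paragraph, the first divergence is eventually bounded away from 0 on $H^c$. This gives the exponential bound, and hence C3–C5. ∎

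### A.2 Proof of Theorem 1

*Part (a).* Fix $a>0$, and write $f_s$ for $f_{r,q}$ with $r=a/s$ and $q=1-e^{-s}$. Then $f_s(0)=e^{-a}$ and
$$f_s(y)=e^{-a}\,\frac ry\,q^y\prod_{i=1}^{y-1}\Bigl(1+\frac ri\Bigr),\qquad y\ge1.$$
For $s\ge ea$ we have $r\le1$, so the product is at most $ey^r$. With $u=ye^{-s}$, we also have $y^rq^y\le e^au^re^{-u}\le e^a$. Therefore, as $s\to\infty$,
$$f_s(y)\le\frac{ea}{sy}\le\frac1y,\qquad \sum_{1\le y\le e^{\sqrt s}}f_s(y)\to0,\qquad sf_s(y)\to\frac{ae^{-a}}y.\tag{7}$$
The Poisson distribution with mean $y$ gives $y$ mass at least $1/(e\sqrt y)$, by Stirling's formula. So there are $r'$ and arbitrarily small $q'$ with
$$f_{r',q'}(y)\ge1/(3\sqrt y).\tag{8}$$

Choose $a$ and $w$ with $w(1-e^{-a})=\rho$, and let $\theta_s=(w,a/s,1-e^{-s})$. Its mean is $wa(e^s-1)/s\to\infty$. Likelihoods are at most 1, so (7) gives
$$R(x^n,\theta_s)\ge L_{x^n}(\theta_s)\ge cs^{-n}$$
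for large $s$, with $c$ depending on the data.

Suppose that $Y^n$ has exactly one positive entry $y$, and that $y>e^{\sqrt s}$. Its likelihood at $\theta_s$ is at most $1/y$. Its likelihood at $(1/2,r',q')$ is at least $2^{-n}/(3\sqrt y)$. Hence
$$R(Y^n,\theta_s)\le3\cdot2^ne^{-\sqrt s/2}<cs^{-n}$$
for large $s$. By (7), such samples have probability tending to $n\rho(1-\rho)^{n-1}$. ∎

For the upper bound, we must show that a second positive count already prevents this overfitting, uniformly in $\theta$.

**Lemma 5.** *Let $f$ be a positive mass function on $\{1,2,\ldots\}$ with finite mean $\mu$. Let $Y_1,\ldots,Y_k$ be iid from $f$, where $2\le k\le n$, and put $G=\log\{n^3\log(en^2\mu)\}$. With probability at least $1-C/n$,*
$$\sum_{i=1}^kg(Y_i)\le CG\sqrt{n\log n}$$
*for all convex or concave sequences $g$ with $\sum_yf(y)e^{g(y)}=1$. The constant $C$ is absolute.*

*Proof.* Put $M=n^2\mu$ and $\varepsilon=e^{-G}$. Let $J(y,y')$ be the set of integers between $y$ and $(y+y')/2$, inclusive. We first show that
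$$\mathsf P\{f(J(Y_1,Y_2))\le\varepsilon,\ \max(Y_1,Y_2)\le M\}\le C\varepsilon\log(eM).\tag{9}$$

Let $b\le M$ be the largest power of 2 not exceeding the size of $J(Y_1,Y_2)$. Then $|Y_1-Y_2|<4b$, and $J(Y_1,Y_2)$ contains a run of $b$ consecutive integers that starts or ends at $Y_1$.

For fixed $b$, let $E_b$ be the set of $y$ for which the run of length $b$ starting at $y$, or the one ending at $y$, has mass at most $\varepsilon$. Within any run of length $b$, the points of the first kind are covered by the run starting at the leftmost of them, so they have mass at most $\varepsilon$. The same holds for the second kind. Given $Y_2$, the range $|Y_1-Y_2|<4b$ is covered by eight runs. Hence
$$\mathsf P(Y_1\in E_b,\ |Y_1-Y_2|<4b)\le16\varepsilon.$$
Summing over the powers of 2 up to $M$ proves (9).

Outside an event of probability $C/n$, the following three statements hold.

1. $f(J(Y_i,Y_j))>\varepsilon$ for all $i\ne j$. This uses (9) and Markov's inequality for $\max_iY_i$.
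2. For each $i$, both $\{y\le Y_i\}$ and $\{y\ge Y_i\}$ have mass exceeding $\varepsilon$. Each of these fails with probability at most $\varepsilon$.
3. The empirical and true masses of every interval differ by at most $\delta=2\sqrt{(\log n)/k}$. This is the Dvoretzky–Kiefer–Wolfowitz inequality.

Now fix $g$, and relabel so that $g(Y_1)\ge g(Y_2)\ge\cdots$. If $g$ is concave, it is at least $\{g(Y_1)+g(Y_2)\}/2$ on $J(Y_1,Y_2)$. If $g$ is convex, it is at least $g(Y_1)$ on one of the two sets in statement 2. Since $\sum fe^g=1$, both cases give $g(Y_1)+g(Y_2)\le2G$. In particular, $g(Y_i)\le G$ for $i\ge2$.

Let $\tilde g$ be $g$ clipped to $[-G,G]$. Then $\sum g(Y_i)\le4G+\sum\tilde g(Y_i)$. The upper level sets of $\tilde g$ are intervals or complements of intervals, so its empirical mean exceeds its true mean by at most $2G\delta$. By Jensen's inequality, its true mean is at most $\log(1+e^{-G})$. Thus $\sum g(Y_i)\le4G+ke^{-G}+2kG\delta$, as required. ∎

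*Part (b).* Under $\theta$, the number $k$ of positive entries is binomial. Given $k$, these entries are iid from the zero-truncated mass function $f^+_\theta$.

The log-likelihood ratio of $\vartheta=(w',r',q')$ to $\theta$ is a binomial log-likelihood ratio plus $\sum g(Y_i)$ over the positive entries, where $g=\log(f^+_\vartheta/f^+_\theta)$. The maximized binomial term exceeds $\log n$ with probability at most $2/n$, by Chernoff's bound. The increments
$$g(y+1)-g(y)=\log\frac{q'(y+r')}{q(y+r)}$$
are monotone in $y$, so Lemma 5 applies when $k\ge2$. When $k=0$ the sum is empty.

To bound $G$, put $s=-\log(1-q)$. Summing the negative binomial series gives $\mu=f^+_\theta(1)e^{(r+1)s}$. Since $s/q\ge\max(s,1)$,
$$\frac1{p_\theta(1)}\ge\frac1{f_\theta^+(1)}=\frac{e^{rs}-1}{rq}\ge\frac sq\Bigl(1+\frac{rs}2\Bigr)\ge\frac{(r+1)s}2\ge\frac{\log\mu}2.$$
So $G\le Cb_\theta\log n$, where $b_\theta=1-\log p_\theta(1)$. Hence, for every $\theta$,
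$$\mathsf P_\theta\{\Lambda(Y^n,\theta)>Cb_\theta n^{1/2}(\log n)^{3/2},\ k\ne1\}\le C/n.\tag{10}$$

Turn to the observed data. Restricting the divergence to the event $\{y=1\}$ and its complement gives
$$K(\widehat{\mathsf P}_n,\mathsf P_\theta)\ge\widehat{\mathsf P}_n\{1\}\,(b_\theta-1)-\log2.$$
By (6) and Lemma 4, with probability tending to 1,
$$n^{-1}\Lambda(X^n,\theta)\ge\max\bigl\{c,\ \tfrac12p_\Theta(1)(b_\theta-1)-1\bigr\}\ge c'b_\theta\quad\text{for all }\theta\notin H.$$
For large $n$, the observed statistic therefore exceeds the threshold in (10) at every $\theta\notin H$. So $\pi_{X^n}(\theta)\le\mathsf P_\theta(k=1)+C/n$ there, which is (b). The final assertion of the theorem follows from (b) and from (a) with $\rho=1/n$. ∎

### A.3 Proof of Theorem 2

Conditions C1–C3 are standard for these families. Lemma 2(b) on a small sphere about $\Theta$, together with concavity of $\log L$, gives $L/L(\Theta)\le e^{-cn}$ everywhere outside that sphere, with probability tending to 1. This proves C5 and condition (ii) of Lemma 3. For (a) and (b), it remains to check condition (i).

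*Part (a).* Chernoff's bound on each side of the mean gives $\mathsf P_\theta\{\Lambda(Y^n,\theta)\ge t\}\le2e^{-t}$ for all $\theta$ and $n$.

*Part (b).* We have $p_{\theta+u}\ge e^{-d\|u\|}p_\theta$. A variance is a minimal second moment, so $I_{\theta+u}\succeq e^{-d\|u\|}I_\theta$. The least eigenvalue $\lambda_\theta$ of $I_\theta$ thus satisfies $n\lambda_\theta\ge n^{1-cd}\lambda_0\to\infty$ on the stated ball.

Put $Z=n^{1/2}\|I_\theta^{-1/2}(\bar S-\mathsf P_\theta S)\|$, so that $Z^2$ has mean $D$ under $\theta$. For $\|u\|\le1/d$, Taylor's theorem gives
$$\log\frac{L_{Y^n}(\theta+u)}{L_{Y^n}(\theta)}\le Zv-\frac{v^2}{2e},\qquad v=n^{1/2}\|I_\theta^{1/2}u\|.$$
If $2eZ<(n\lambda_\theta)^{1/2}/d$, the bound is negative on $\|u\|=1/d$. Concavity then gives $\Lambda(Y^n,\theta)\le eZ^2/2$. Markov's inequality proves (i).

*Part (c).* For integers $m_j$ to be chosen, let the $j$th *cluster* consist of the points $2^{-j}(1+2^{-i})$, $1\le i\le m_j$, where $j\ge1$. Give each of them mass $h=2^{-j}/m_j$. Set
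$$t=t_{n,j}=4^{j+2}\log(4^{j+1}n),\qquad \theta=\theta_{n,j}=t\,(2^{1-j},-1).$$
In terms of the offset $y=x-2^{-j}$, we have $p_\theta\propto he^{-ty^2}$. We claim that
$$\log m_j\ge n(t+3)+\Lambda(x^n,0)\quad\Longrightarrow\quad\pi_{x^n}(\theta_{n,j})\ge1-2^{-j}.\tag{11}$$

Assume the left side. At least half the points of cluster $j$ have $ty^2\le1/2$, so the normalizing constant $\sum he^{-ty^2}$ is at least $2^{-j-2}$. Each point of cluster $j$ therefore has probability at most $4/m_j$. All other points have $|y|\ge2^{-j-2}$, so their total probability is at most $2^{-j}/n$. With probability at least $1-2^{-j}$, all of $Y^n$ lies in cluster $j$.

For such a sample, let $y_0$ be the largest offset, and define
$$g(x)=v(2-v)\log m_j,\qquad v=y/y_0.$$
This is quadratic in $x$, so tilting $\mathsf P_\theta$ by $e^g$ gives another member of the family. On the sample space, $g\le0$ unless $x$ is in cluster $j$ and $v\in\{1,1/2,1/4,\ldots\}$. At those points, convexity gives $e^g\le1+2m_jv$. Hence
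$$\mathsf P_\theta e^g\le1+(4/m_j)\cdot2m_j\cdot2=17.$$
Since $\sum_ig(Y_i)\ge\log m_j$, we get $\Lambda(Y^n,\theta)\ge\log m_j-3n$. On the other hand, $p_\theta\ge e^{-t}h$, so $\Lambda(x^n,\theta)\le nt+\Lambda(x^n,0)$. This proves (11).

Choose $j(n)\to\infty$ so slowly that $2t_{n,j(n)}\le r_n$ for large $n$. Then choose $m_j$ so that $\log m_j\ge8^j$, and so that $\log m_j\ge2nt_{n,j}$ for the finitely many $n$ with $j(n)=j$.

For fixed data, $\Lambda(x^n,0)$ is finite and $t_{n,j}=O(j4^j)$. So (11) applies for all large $j$, which gives the last assertion of (c).

Under $\mathsf P_\Theta$, we have $\Lambda(X^n,0)\le\Lambda(X^n,\Theta)+nd\|\Theta\|=O_P(n)$. So (11) applies at $j=j(n)$ with probability tending to 1. The norm of $\theta_{n,j(n)}$ is at most $r_n$ and tends to infinity, so $\gamma_{X^n}$ tends to 0 at that point. ∎

### A.4 Proof of Theorem 3

*Part (a): the model.* Fix $j_0\ge10$ with $F\subset(-\infty,j_0-1)$. For $j\ge j_0$, take disjoint sets $A_j$ of $m_j=2^{3^j}$ non-zero *labels*, and smooth functions as follows.

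- The function $u_j:\mathbb R\to[0,\log(j2^j)]$ equals $\log(j2^j)$ where $\operatorname{dist}(\theta,F)=1/j$. It vanishes unless $1/(2j)<\operatorname{dist}(\theta,F)<2/j$, and $|u_j'|\le Cj^2$.
- For $y\in A_j$, the functions $v_y:\mathbb R\to[0,\log m_j]$ attain the value $\log m_j$ and have disjoint compact supports in $(j,j+1)$.

An observation consists of a Bernoulli variable with log-odds $\theta$ and an independent label. The label $y\in A_j$ has probability
$$4^{-j}m_j^{-1}\exp\{u_j(\theta)+v_y(\theta)\},$$
and the remaining mass goes to label 0. The set $A_j$ has probability at most $j2^{-j}$, so label 0 has probability at least $1/2$.

The score is bounded by $c(\theta)m$, with $c$ continuous, $m=j^2$ on $A_j$, and $m=1$ on label 0. Since $\sum j^52^{-j}<\infty$, the series for the derivatives and for the information converge locally uniformly. The Bernoulli coordinate makes the information positive and the model identifiable. So C1 and C2 hold, and Lemma 1 supplies C2\* without moving a neighborhood of $F$.

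*Conditions C5 and C3.* Fix $\Theta$. For all large $j$, each label in $A_j$ has $\mathsf P_\Theta$-probability $4^{-j}/m_j$. For such $j$, let $E_j$ be the event that some label $y\in A_j$ has count $N_y>n3^{-j}$.

If $n<3^j$, then $\mathsf P_\Theta(E_j)\le n4^{-j}\le(3/4)^j$. If $n\ge3^j$, then $E_j$ implies
$$\sum_{y\in A_j}N_y(N_y-1)\ge n^29^{-j}/2.$$
This sum has mean at most $n^216^{-j}/m_j$, so again $\mathsf P_\Theta(E_j)\le(3/4)^j$.

Take $J$ large, and work outside $\bigcup_{j\ge J}E_j$. For $|\theta|\ge J$, every $u_j(\theta)$ vanishes and at most one $v_y(\theta)$ is non-zero. So the labels contribute at most $2n\log2$ to $\log\{L(\theta)/L(\Theta)\}$. With probability tending to 1, the Bernoulli variables contribute at most $n(C-c|\theta|)$. Thus
$$\sup_{|\theta|\ge J}L(\theta)/L(\Theta)\le e^{-n}$$
with probability at least $1-4(3/4)^J-o(1)$. Apply Lemma 2(b) to $[-J,J]$ with a neighborhood of $\Theta$ removed, and let $J\to\infty$. This proves C5, and hence C3.

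*The contour.* Let $j=\lceil\log_2n\rceil$, and take any $\theta$ with $\operatorname{dist}(\theta,F)=1/j$. Under $\theta$, the sample $Y^n$ contains a label $y\in A_j$ with probability at least $1-e^{-j/2}$. On that event, let $\vartheta$ maximize $v_y$.

In passing from $\theta$ to $\vartheta$, each Bernoulli log-probability falls by at most $j+2$. Each label log-probability falls by at most $2j$, because $u_i(\theta)=0$ for $i\ge2j$. The label $y$ gains a further $\log m_j$. Therefore
$$\Lambda(Y^n,\theta)\ge3^j\log2-4j2^j\ge n^{3/2}$$
for large $n$. In contrast, $\Lambda(X^n,\cdot)=O_P(n)$ uniformly on compact sets, by C2 and Lemma 2(d). So $\pi_{X^n}(\theta)\to1$ uniformly over these $\theta$.

An open interval that meets $F$ also contains a point outside $F$. By the intermediate value theorem, it contains one of these $\theta$ for all large $n$. Their distance from $\Theta$ is eventually at least $c/\log n$, so $\gamma_{X^n}$ tends to 0 at them. Both conclusions follow.

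*Part (b).* Let $a_n(\theta)=\mathsf P_\theta\{\Lambda(Y^n,\theta)>\sqrt n\}$. Since the likelihood is continuous, $a_n$ is lower semicontinuous by Fatou's lemma. It tends to 0 pointwise by Lemma 2(d). So the relatively closed sets $\{\theta:a_n(\theta)\le\alpha\text{ for all }n\ge N\}$ cover $\mathbb T$.

By Baire's theorem, one of them contains a closed ball $H\not\ni\Theta$ inside the given open set. By Lemma 2(b), $\Lambda(X^n,\cdot)>\sqrt n$ throughout $H$ with probability tending to 1. On that event, $\overline\Pi_{X^n}(H)\le\alpha$ for $n\ge N$. ∎

### A.5 Proof of Theorem 4

We prove (a) and (b) together in three steps. Let $\omega$ be the density of $W$.

*Step 1: the normalizer.* Under C1 and C4, the Bayesian Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1) says that the posterior of $z=n^{1/2}(\theta-\Theta)$ merges with $\mathsf N(\Delta,I_\Theta^{-1})$ in total variation. The Gaussian probability of $\{\|z\|\le1\}$ is bounded away from 0 in probability. Evaluating the numerator of the corresponding posterior probability by Lemma 2(a) gives
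$$a_n\int L\,dW=L(\Theta)\exp\{\tfrac12\|\Delta\|_I^2+o_P(1)\},\qquad a_n=\frac{(n/2\pi)^{D/2}(\det I_\Theta)^{1/2}}{\omega(\Theta)}.\tag{12}$$
So Lemma 3 applies with $N_n=a_n\int L\,dW$. The constant $a_n$ does not affect the contour, which is $\pi^W$.

*Step 2: a fixed ball about $\Theta$.* Let $k$ be a bounded truncation of $\dot\ell_\Theta$ for which $\mathsf P_\Theta(k\dot\ell_\Theta^\top)$ is non-singular. By C1, $\tau(\theta)=\mathsf P_\theta k$ is continuously differentiable, with that matrix as its derivative at $\Theta$. So $\|\tau(\vartheta)-\tau(\theta)\|\ge c\|\vartheta-\theta\|$ on any sufficiently small closed ball $B$ about $\Theta$.

By C4, some test based on a fixed number of observations has error probability below $1/4$ at $\Theta$ and throughout $B^c$. By continuity, its size remains below $1/4$ on a smaller closed ball $B'$ about $\Theta$. A majority vote over disjoint blocks of observations gives acceptance events $A_n$ such that, for large $n$,
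$$\sup_{\theta\in B'}\mathsf P_\theta(A_n^c)\le e^{-cn},\qquad\sup_{\vartheta\notin B}\mathsf P_\vartheta(A_n)\le e^{-cn}.\tag{13}$$

For $\theta\in B'$ and $b>0$, let
$$A=A_n\cap\{n^{1/2}\|\widehat{\mathsf P}_nk-\tau(\theta)\|\le b\}.$$
Chebyshev's inequality gives $\mathsf P_\theta(A^c)\le C/b^2+e^{-cn}$. Hoeffding's inequality gives $\mathsf P_\vartheta(A)\le C_be^{-cn\|\vartheta-\theta\|^2}$ for $\vartheta\in B$. With (13), this yields $\int\mathsf P_\vartheta(A)\,W(d\vartheta)\le C'_bn^{-D/2}$. By the definition of $R^W$,
$$\mathsf P_\theta\{R^W(Y^n,\theta)\le\delta n^{D/2}\}\le\mathsf P_\theta(A^c)+\delta n^{D/2}\int\mathsf P_\vartheta(A)\,W(d\vartheta)\le\frac C{b^2}+e^{-cn}+C_b'\delta,$$
uniformly on $B'$. Let $n\to\infty$, then $\delta\to0$, then $b\to\infty$. This verifies condition (i) of Lemma 3, and (ii) follows from Lemma 2(b). So the Gaussian limit holds on $B'$.

*Step 3: the remainder.* The usual Markov bound for a mixture likelihood ratio (e.g., Robbins, 1970), together with (12), gives
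$$\pi^W_{X^n}(\theta)\le R^W(X^n,\theta)=O_P(n^{D/2})\,L(\theta)/L(\Theta),$$
where the $O_P$ term does not depend on $\theta$. Outside $B'$, this tends to 0 uniformly on compact sets by Lemma 2(b), and uniformly everywhere under C5. The contour $\gamma_{X^n}$ also tends to 0 uniformly outside $B'$. This proves (a) and (b), since C5 was verified for the listed models in Sections A.1, A.3 and A.4.

*Part (c).* Statement 3 clearly implies statement 2. Given statement 2, choose $\alpha_n\to0$ so that the event $\{\overline\Pi_{X^n}(H^c)\le\alpha_n\}$ has $\mathsf P_\Theta$-probability tending to 1. By validity, it has probability at most $\alpha_n$ under every $\theta\notin H$. This is C4.

Now assume statement 1. Choose countably many triples $(B_i,B_i',A_{n,i})$ satisfying (13), with the $B_i'$ covering $\mathbb T$. Take each $B_i$ so small that the concentric closed ball $2B_i$ of twice the radius lies in $\mathbb T$. Let $i_n\to\infty$ so slowly that each $B_i$ with $i\le i_n$ has radius at least $n^{-1/4}$, and
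$$\sum_{i\le i_n}\sup_{\vartheta\notin B_i}\mathsf P_\vartheta(A_{n,i})\le1/n.$$
Say that the data *exclude* $\theta$ if, for some $i\le i_n$, the event $A_{n,i}$ occurs and $\theta\notin2B_i$. Define
$$\pi^*_{x^n}(\theta)=\min\bigl\{1,\ n^{-1}+\pi^W_{x^n}(\theta)\,1(\theta\text{ is not excluded})\bigr\},$$
normalized as in Section 2.2. The true value is excluded with probability at most $1/n$, so $\pi^*$ is valid.

If index $i$ excludes a point within $n^{-1/4}$ of $\Theta$, then $\Theta\notin B_i$. So, with $\mathsf P_\Theta$-probability at least $1-1/n$, no such point is excluded. Next fix $i$ with $\Theta\in B_i'$. With probability tending to 1, every point outside $2B_i$ is excluded.

Part (a) applies on the compact set $2B_i$, and $\gamma_{X^n}$ tends uniformly to 0 beyond distance $n^{-1/4}$ from $\Theta$. Hence $\pi^*$ has the Gaussian limit on all of $\mathbb T$. ∎

### A.6 Proof of Theorem 5

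The conditions were verified in Lemma 4. Put $a=-\log\phi$, define $f_s$ as in Section A.2, and let $\theta_s$ correspond to the mixture
$$p=s^{-1}f_1+(1-s^{-1})f_s,\qquad s>1.$$
Then $p(0)=\phi$, and $\theta_s$ leaves every compact set. By (7), $R(x^n,\theta_s)\ge cs^{-n}$ for large $s$.

The total variation distance between $p$ and $f_s$ is at most $1/s$, so the set $\{p>2f_s\}$ has $p$-probability at most $2/s$. Consider samples $Y^n$ that avoid this set and have largest entry $y>e^{\sqrt s}$. By (7), their probability tends to $1-\phi^n$.

For such a sample, take $f_{r',q'}$ from (8) with $q'<1-e^{-s}$. The mixture $\frac12f_{r',q'}+\frac12f_s$ belongs to the model, and it is at least $p/4$ at every observation. At $y$ it is at least $1/(6\sqrt y)$, whereas $p(y)\le2/y$. Hence
$$R(Y^n,\theta_s)\le3\cdot4^ne^{-\sqrt s/2}<cs^{-n}$$
for large $s$. So $\liminf_s\pi_{x^n}(\theta_s)\ge1-\phi^n$. This proves the first claim, and letting $\phi\to0$ proves the second. ∎
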